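# A short convergence proof for $L^q$-regularization of the inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan, Jiao, Lu and Sun studied the recovery of a Robin coefficient by output least squares with an $L^q$-penalty, $q\in(0,1)$, an $H^1$-penalty and positive constant box constraints. We give a short, self-contained proof that their problem has a minimizer and that its piecewise linear finite element minimizers converge, along a subsequence, to a minimizer. The regularization parameters are fixed and positive, the polyhedral domain and the Robin boundary are Lipschitz, the ambient temperature is square integrable, and the meshes are shape regular. One energy identity replaces all weak limit arguments for the state equation. The proof treats the smoothed and unsmoothed penalties together and gives strong convergence in $H^1$.

**Keywords:** Inverse Robin problem, $L^q$-regularization, finite element method, strong convergence

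**MSC 2010:** 65N21, 49N45

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded polyhedral domain whose boundary is split into disjoint parts $\Gamma_c$ and $\Gamma_i$. This paper concerns the coefficient $\gamma$ in the boundary value problem

$$
\begin{cases}
-\nabla\cdot(\alpha\nabla u)=f & \text{in }\Omega,\\
\alpha\,\partial_n u=v & \text{on }\Gamma_c,\\
\alpha\,\partial_n u+\gamma u=\gamma u_a & \text{on }\Gamma_i.
\end{cases}\tag{1.1}
$$

In heat conduction, $u_a$ is the ambient temperature and $\gamma$ measures the exchange of heat across the inaccessible part $\Gamma_i$. The inverse Robin problem asks for $\gamma$, given a noisy measurement $g^\delta$ of the solution $u(\gamma)$ on $\Gamma_c$. Corrosion detection is a typical application [6].

Regularized least squares methods for this problem were analyzed by Jin and Zou [8], and an adaptive discretization by Xu and Zou [14]. For coefficients that differ from a reference $\gamma^\dagger$ only on a small set, Sun, Jiao, Jin and Lu [13] used an $L^1$-penalty. Fan, Jiao, Lu and Sun [4], drawing on Ito and Kunisch [7], introduced the nonconvex functional

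$$
J(\gamma)=\frac12\|u(\gamma)-g^\delta\|_{L^2(\Gamma_c)}^2+\lambda\int_{\Gamma_i}\big((\gamma-\gamma^\dagger)^2+\epsilon^2\big)^{q/2}+\frac\beta2|\gamma|_{H^1(\Gamma_i)}^2
$$

on the admissible set

$$
\mathcal A=\{\gamma\in H^1(\Gamma_i):\underline\gamma\le\gamma\le\overline\gamma\ \text{ a.e.}\}.
$$

Here $q\in(0,1)$, $\lambda,\beta>0$, $\epsilon\ge0$ and $0<\underline\gamma\le\overline\gamma<\infty$ are fixed constants.

**Problem 1.1.** Minimize $J$ over $\mathcal A$.

The case $\epsilon=0$ is [4, Problem 1.1], and the case $\epsilon>0$ is its smoothed version [4, Problem 2.4]. The main results of [4] are the existence of a minimizer (Theorems 2.1 and 2.5 there) and the subsequential convergence of finite element minimizers in $L^2(\Gamma_i)$ (Theorem 3.3 there).

The existence proof in [4] uses a mean value decomposition and Poincaré's inequality on $\Gamma_i$, and it quotes the continuity of the forward map from [8]. The convergence proof then bounds the discrete states, extracts a weak limit, and identifies it by passing to the limit in the discrete equation. The same reasoning is needed again for interpolated coefficients. The final comparison is written only for coefficients of class $C^1$. Quyen [12] uses a similar weak limit argument for a reaction coefficient.

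Our argument is shorter for two reasons. First, the coefficients are bounded and converge almost everywhere along a subsequence, so one energy identity gives strong convergence of the states, continuous or discrete. No a priori bound, weak limit or compact trace theorem is needed for them. Second, a single compactness argument yields both existence and convergence, and it needs no Poincaré inequality on $\Gamma_i$. The finite element theorem then reduces to one upper bound for the discrete minimal values, which we prove against all of $\mathcal A$.

The tools are classical, and the contribution is the shorter route. The energy identity is the one behind the lemmas of Céa and Strang [3]. Matching a lower bound with an upper bound is the usual pattern of $\Gamma$-convergence; see [2, 11] for approximated Tikhonov functionals. Truncation and interpolation are standard ways to approximate under pointwise constraints; compare [5, 9]. Strong convergence is deduced from convergence of the minimal values, as in [12, Theorem 3.1].

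Section 2 contains the energy estimate and the existence theorem. Section 3 proves the convergence of the finite element method.

We close the introduction with the standing assumptions. The domain $\Omega$ is connected and Lipschitz, and $\Gamma_i$ is a nonempty relatively open part of $\partial\Omega$ with Lipschitz relative boundary. The conductivity $\alpha$ is measurable and lies between two positive constants. The data $f$ and $v$ define a bounded linear functional $\ell(\phi)=\langle f,\phi\rangle+\langle v,\phi|_{\Gamma_c}\rangle$ on $H^1(\Omega)$. Finally, $g^\delta\in L^2(\Gamma_c)$, $u_a\in L^2(\Gamma_i)$ and $\gamma^\dagger\in L^q(\Gamma_i)$. The conditions on the Lipschitz geometry, on $u_a$ and on $\gamma^\dagger$ are left implicit in [4]; the others are no stronger than those stated there.

We write $\|\cdot\|$ for the norm of $H^1(\Omega)$ and $|\cdot|_1$ for the seminorm of $H^1(\Gamma_i)$. We use the following standard facts on Sobolev spaces [1, 10].

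* **(S1)** The trace map $H^1(\Omega)\to L^2(\partial\Omega)$ is bounded, and $\|\nabla w\|_{L^2(\Omega)}+\|w\|_{L^2(\Gamma_i)}$ is an equivalent norm on $H^1(\Omega)$.
* **(S2)** The Hilbert space $H^1(\Gamma_i)$ embeds compactly into $L^2(\Gamma_i)$.
* **(S3)** Restrictions of functions in $C^\infty(\mathbb R^d)$ are dense in $H^1(\Omega)$ and in $H^1(\Gamma_i)$.

Edges of $\Gamma_i$ do not affect (S3). Indeed, Lipschitz functions are dense in $H^1(\Gamma_i)$, as one sees in local charts, and they extend to Lipschitz functions on $\mathbb R^d$. Their mollifications converge weakly in $H^1(\Gamma_i)$, and the weak and strong closures of a subspace coincide.

## 2 $L^q$-regularization

For $\gamma\in\mathcal A$, set

$$
a_\gamma(w,\phi)=\int_\Omega\alpha\nabla w\cdot\nabla\phi+\int_{\Gamma_i}\gamma w\phi .
$$

By (S1), these forms are bounded and coercive on $H^1(\Omega)$, uniformly in $\gamma$. Hence, for each closed subspace $W\subset H^1(\Omega)$, the Lax–Milgram lemma gives a unique $u_W(\gamma)\in W$ with

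$$
a_\gamma(u_W(\gamma),\phi)=\ell(\phi)+\int_{\Gamma_i}\gamma u_a\phi\qquad\text{for all }\phi\in W.\tag{2.1}
$$

Define

$$
F_W(\gamma)=\frac12\|u_W(\gamma)-g^\delta\|_{L^2(\Gamma_c)}^2+\lambda\int_{\Gamma_i}\big((\gamma-\gamma^\dagger)^2+\epsilon^2\big)^{q/2},\qquad J_W(\gamma)=F_W(\gamma)+\frac\beta2|\gamma|_1^2 .
$$

For $W=H^1(\Omega)$ we omit the subscript, which recovers $u(\gamma)$ and $J$.

Call a sequence of closed subspaces $W_k$ *approximating* if $\operatorname{dist}(w,W_k)\to0$ for every $w\in H^1(\Omega)$. The constant sequence $W_k=H^1(\Omega)$ is an example. We abbreviate $u_{W_k},F_{W_k},J_{W_k}$ to $u_k,F_k,J_k$.

**Lemma 2.1.** *Let $\{W_k\}$ be approximating, and let $\gamma_k,\gamma\in\mathcal A$ with $\gamma_k\to\gamma$ a.e. Then $u_k(\gamma_k)\to u(\gamma)$ in $H^1(\Omega)$ and $F_k(\gamma_k)\to F(\gamma)$.*

*Proof.* Write $u=u(\gamma)$, choose $w_k\in W_k$ with $w_k\to u$, and put $e_k=u_k(\gamma_k)-w_k\in W_k$. Testing the equations (2.1) for $u_k(\gamma_k)$ and for $u$ with $e_k$ and subtracting gives

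$$
a_{\gamma_k}(e_k,e_k)=a_{\gamma_k}(u-w_k,e_k)+\int_{\Gamma_i}(\gamma_k-\gamma)(u_a-u)\,e_k .
$$

By coercivity, boundedness and the trace inequality,

$$
\|e_k\|\le C\big(\|u-w_k\|+\|(\gamma_k-\gamma)(u_a-u)\|_{L^2(\Gamma_i)}\big)
$$

with $C$ independent of $k$. Since $|\gamma_k-\gamma|\le\overline\gamma$, the right side tends to zero by dominated convergence. Thus $u_k(\gamma_k)\to u$, and the first term of $F_k(\gamma_k)$ converges by (S1). The second term converges by dominated convergence, with majorant $(\overline\gamma+|\gamma^\dagger|+\epsilon)^q$. $\square$

The next theorem is our only compactness argument.

**Theorem 2.2.** *Under the standing assumptions, let $\{W_k\}$ be approximating and let $\gamma_k\in\mathcal A$ satisfy*

$$
\limsup_{k\to\infty}J_k(\gamma_k)\le m:=\inf_{\mathcal A}J.\tag{2.2}
$$

*Then a subsequence of $\{\gamma_k\}$ converges a.e. and strongly in $H^1(\Gamma_i)$ to a minimizer of Problem 1.1. In particular, Problem 1.1 has a minimizer.*

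*Proof.* The box constraint bounds $\gamma_k$ in $L^2(\Gamma_i)$. Since $F_k\ge0$ and $m<\infty$, condition (2.2) bounds $|\gamma_k|_1$. By (S2), we may pass to a subsequence converging weakly in $H^1(\Gamma_i)$, strongly in $L^2(\Gamma_i)$ and a.e. to some $\gamma^*\in\mathcal A$. Lemma 2.1, (2.2) and the weak lower semicontinuity of $|\cdot|_1$ give

$$
F(\gamma^*)+\frac\beta2\limsup_k|\gamma_k|_1^2\;\le\; m\;\le\; J(\gamma^*)\;\le\; F(\gamma^*)+\frac\beta2\liminf_k|\gamma_k|_1^2 .
$$

Equality therefore holds throughout, so $J(\gamma^*)=m$ and $|\gamma_k|_1\to|\gamma^*|_1$. The $H^1(\Gamma_i)$-norms thus converge, and the weak convergence is strong.

For the last assertion, take $W_k=H^1(\Omega)$ and any minimizing sequence. $\square$

**Remark 2.3.** Both proofs remain valid if $F_k$ is formed with data $g_k\to g^\delta$ in $L^2(\Gamma_c)$ and with parameters $\epsilon_k\to\epsilon$. Take $W_k=H^1(\Omega)$ and let $\gamma_k$ minimize $J_k$ over $\mathcal A$. Then $J_k(\gamma_k)\le J_k(\gamma)\to J(\gamma)$ for every $\gamma\in\mathcal A$, so (2.2) holds. This also proves the stability and vanishing smoothing results [4, Theorems 2.3 and 2.6], with subsequential convergence in $H^1(\Gamma_i)$.

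## 3 Finite element approximation

Let $\{T_h\}$ be a shape regular family of conforming simplicial triangulations of $\Omega$ with mesh size $h$. This includes the quasi-uniform families of [4]. Let $V_h$ be the space of continuous piecewise linear functions on $T_h$, and put $\mathcal A_h=\mathcal A\cap V_h|_{\Gamma_i}$.

**Problem 3.1.** Minimize $J_{V_h}$ over $\mathcal A_h$.

This is the discrete problem of [4], with $\epsilon=0$ also allowed. The set $\mathcal A_h$ is nonempty, closed and bounded in a finite-dimensional space. The state solves an invertible linear system that depends continuously on the coefficient, so $J_{V_h}$ is continuous on $\mathcal A_h$. Hence a minimizer exists.

For $\psi\in C^\infty(\mathbb R^d)$, the nodal interpolant satisfies $\|\mathcal I_h\psi-\psi\|_{W^{1,\infty}(\Omega)}\le C_\psi h$; see [3, Section 3.1]. On a boundary face, the tangential gradient is a projection of the gradient in the adjacent simplex. Therefore, as $h\to0$,

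$$
\mathcal I_h\psi\to\psi\quad\text{uniformly on }\overline\Omega,\ \text{ in }H^1(\Omega),\ \text{ and in }H^1(\Gamma_i).\tag{3.1}
$$

By (3.1) and (S3), the spaces $W_k=V_{h_k}$ are approximating whenever $h_k\to0$.

**Theorem 3.2.** *Under the standing assumptions, let the meshes be shape regular, let $h_k\to0$, and let $\gamma_k$ be a minimizer of Problem 3.1 with $h=h_k$. Then a subsequence of $\{\gamma_k\}$ converges strongly in $H^1(\Gamma_i)$, and hence in $L^2(\Gamma_i)$, to a minimizer $\gamma^*$ of Problem 1.1. Along this subsequence the discrete states converge to $u(\gamma^*)$ in $H^1(\Omega)$.*

*Proof.* Put $W_k=V_{h_k}$ and $L=\limsup_kJ_k(\gamma_k)$. By Theorem 2.2 and Lemma 2.1, it suffices to show that $L\le J(\gamma)$ for every $\gamma\in\mathcal A$.

Suppose first that $\psi\in C^\infty(\mathbb R^d)$ takes values in $[\underline\gamma,\overline\gamma]$. The values of $\mathcal I_{h_k}\psi$ are convex combinations of values of $\psi$, so its restriction to $\Gamma_i$ lies in $\mathcal A_{h_k}$. Minimality, (3.1) and Lemma 2.1 give

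$$
L\le\lim_kJ_k(\mathcal I_{h_k}\psi)=J(\psi).\tag{3.2}
$$

Now let $\gamma\in\mathcal A$. By (S3), there are $\phi_n\in C^\infty(\mathbb R^d)$ converging to $\gamma$ in $H^1(\Gamma_i)$ and a.e. on $\Gamma_i$. Let $P(t)=\max\{\underline\gamma,\min\{t,\overline\gamma\}\}$, and let $P_n$ be its convolution with a nonnegative mollifier supported in $[-1/n,1/n]$. Then $P_n$ is smooth, takes values in $[\underline\gamma,\overline\gamma]$, and satisfies $|P_n'|\le1$ and $|P_n-P|\le1/n$. Since $P(\gamma)=\gamma$, the functions $\psi_n=P_n\circ\phi_n$ satisfy

$$
|\psi_n-\gamma|\le|\phi_n-\gamma|+\frac1n\quad\text{a.e. on }\Gamma_i,\qquad|\psi_n|_1\le|\phi_n|_1 .
$$

Applying (3.2) to $\psi_n$, and then Lemma 2.1 with all subspaces equal to $H^1(\Omega)$, we obtain

$$
L\le F(\psi_n)+\frac\beta2|\phi_n|_1^2\longrightarrow F(\gamma)+\frac\beta2|\gamma|_1^2=J(\gamma).\qquad\square
$$

## 4 Conclusion

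Under the assumptions of Section 1, the existence and finite element convergence theorems of [4] follow from one energy identity, one compactness argument and a comparison with smooth coefficients. The argument covers every $\epsilon\ge0$ and all shape regular meshes, and it gives subsequential convergence of both coefficients and states in $H^1$. As in [4], the results concern global minimizers for fixed $\lambda,\beta>0$, and no rate of convergence is asserted.

## References

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, New York, 2003.

[2] A. Belenkin, M. Hartz and T. Schuster, A note on $\Gamma$-convergence of Tikhonov functionals for nonlinear inverse problems, preprint (2022), arXiv:2208.05780.

[3] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[4] Q. Fan, Y. Jiao, X. Lu and Z. Sun, $L^q$-regularization for the inverse Robin problem, *J. Inverse Ill-Posed Probl.* **24** (2016), no. 1, 3–12.

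[5] M. Hintermüller, C. N. Rautenberg and S. Rösel, Density of convex intersections and applications, *Proc. R. Soc. A* **473** (2017), 20160919.

[6] G. Inglese, An inverse problem in corrosion detection, *Inverse Problems* **13** (1997), no. 4, 977–994.

[7] K. Ito and K. Kunisch, Optimal control with $L^p(\Omega)$, $p\in[0,1)$, control cost, *SIAM J. Control Optim.* **52** (2014), no. 2, 1251–1275.

[8] B. Jin and J. Zou, Numerical estimation of the Robin coefficient in a stationary diffusion equation, *IMA J. Numer. Anal.* **30** (2010), no. 3, 677–701.

[9] Y. L. Keung and J. Zou, Numerical identifications of parameters in parabolic systems, *Inverse Problems* **14** (1998), 83–100.

[10] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, 2000.

[11] A. Neubauer and O. Scherzer, Finite-dimensional approximation of Tikhonov regularized solutions of non-linear ill-posed problems, *Numer. Funct. Anal. Optim.* **11** (1990), 85–99.

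[12] T. N. T. Quyen, Finite element analysis for identifying the reaction coefficient in PDE from boundary observations, preprint (2019), arXiv:1902.01090.

[13] Z. Sun, Y. Jiao, B. Jin and X. Lu, Numerical identification of a sparse Robin coefficient, *Adv. Comput. Math.* (2014), DOI 10.1007/s10444-014-9352-5.

[14] Y. Xu and J. Zou, Analysis of an adaptive finite element method for recovering the Robin coefficient, *SIAM J. Control Optim.* **53** (2015), no. 2, 622–644.
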